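# Simultaneous diagonalization of absolutely one-homogeneous Rayleigh quotients on graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Two positive quadratic forms can be diagonalized simultaneously. We prove an analogue for the Rayleigh quotient $J(u)/H(u)$ of the total variations of two arbitrary connected graphs on $N$ vertices. A single linear expansion into bivalued functions turns both functionals into weighted $\ell^1$ norms. For polynomially bounded weights, its distortion is polylogarithmic and its redundancy is logarithmic. Its frequencies estimate the min-max eigenvalues of the quotient, which also satisfy a higher-order Cheeger inequality. When $H$ is the Euclidean norm we remove the redundancy and find the optimal distortion: every connected weighted graph has an orthonormal basis that diagonalizes its total variation within a factor $O(\log N)$, and this order cannot be improved.

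## 1 Introduction

The quotient of two positive quadratic forms is fully understood once both are written in common diagonal coordinates. We look for such coordinates for

$$R(u)=\frac{J(u)}{H(u)}, \tag{1.1}$$

where $J$ is the total variation (TV) of a weighted graph, and $H$ is a second TV or the Euclidean norm. Critical points of $R$ solve

$$p=\lambda q,\qquad p\in\partial J(u),\quad q\in\partial H(u). \tag{1.2}$$

Hein and Bühler (2010) and Feld, Aujol, Gilboa and Papadakis (2019) gave iterations that compute one solution of (1.2). The latter authors also extract bivalued eigenfunctions from their limits. To describe the whole quotient, one would like functions $\psi_i$, frequencies $\lambda_i$ and *linear* coefficients $\alpha_i$ such that, for all $u$ of zero mean,

$$\begin{gathered}u=\sum_i\alpha_i(u)\psi_i,\qquad H(\psi_i)\le1,\qquad J(\psi_i)\le\lambda_i,\\ \sum_i|\alpha_i(u)|\le D\,H(u),\qquad \sum_i\lambda_i|\alpha_i(u)|\le D\,J(u).\end{gathered} \tag{1.3}$$

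The last two sums are at least $H(u)$ and $J(u)$ by the triangle inequality. Thus $R$ agrees with $\sum\lambda_i|\alpha_i|/\sum|\alpha_i|$ up to the *distortion* $D$.

For Euclidean $H$, a nonlinear decomposition was developed in (Burger et al. 2016, Bungert et al. 2021). It depends on the datum, and it consists of eigenfunctions only under additional hypotheses. In the plane, Haar wavelets nearly diagonalize TV (Cohen et al. 1999). On general graphs, spanning tree wavelets control the number of nonzero coefficients (Sharpnack, Krishnamurthy & Singh 2013), and a basis defined by successive TV minimization is studied in (Yang et al. 2019).

Closest to our method is the approximation of a single graph by trees. Räcke (2008) obtained the factor $O(\log N)$ with a distribution of trees, and Räcke and Shah (2014) obtained $O(\log N\log\log N)$ with one tree. Tight bounds for one tree are the subject of the recent preprint (One tree for all cuts 2026). These results concern one functional. Two functionals may each be diagonalizable without having any good common diagonalization (Remark 3.1).

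### 1.1 Main contributions and plan of paper

We obtain the following results.

1. Any two total variations of connected graphs satisfy (1.3) with $O(LN)$ bivalued functions and $D=O(L\log^3N)$. Here $L$ is the number of octaves spanned by $R$, which is $O(\log N)$ for polynomially bounded weights. The min-max eigenvalues satisfy $\lambda_k/D\le\mu_k\le2\lambda_{16Lk}$ (Theorem 3.2).
2. For every such pair, the multiway Cheeger constants satisfy $h_{k+1}/O(\log N)\le\mu_k\le2h_{2k-1}$ (Theorem 3.1). For higher-order Cheeger inequalities with a vertex measure in place of the second graph, see (Lee, Oveis Gharan & Trevisan 2014, Tudisco & Hein 2018).
3. For arbitrary weights, there is an orthonormal *basis* that diagonalizes $J$ with distortion $O(\log N)$ (Theorem 4.1). This order is optimal (Proposition 4.1).

Section 2 constructs a hierarchy adapted to one TV. Section 3 treats two total variations, and Section 4 treats the Euclidean denominator. An elementary lemma on bases is proved in the appendix.

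### 1.2 Mathematical notations and setting

**Total variation.** The vertex set $\Omega$ has size $N\ge2$. All graphs are connected, with symmetric nonnegative weights. We set

$$J(u)=\tfrac12\sum_{x,y}w_{xy}|u_x-u_y|,\qquad c_S=J(\mathbb 1_S).$$

Sums over $x,y$ run over ordered pairs of distinct vertices. The co-area formula reads $J(u)=\int J(\mathbb 1_{u>r})\,dr$. We write $X$ for the functions of zero mean and $\bar u_S$ for the mean of $u$ on $S$. The notation $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ denote operator norms.

**Hierarchies.** A hierarchy $\mathcal T$ is a family of nonempty subsets of $\Omega$, any two nested or disjoint, that contains $\Omega$ and all singletons. It is a rooted tree. We write $\hat S$ for the parent of $S$ and $x\vee y$ for the smallest member containing $x$ and $y$, and we put $A_S=\sum_{x\vee y=S}w_{xy}$.

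A *labeling* of $u$ is a function $\sigma$ on $\mathcal T$ with $\sigma_{\{x\}}=u_x$. It satisfies

$$u=\sigma_\Omega+\sum_{S\ne\Omega}(\sigma_S-\sigma_{\hat S})\mathbb 1_S,\qquad J(u)\le J_{\mathcal T}(\sigma):=\sum_{S\neq\Omega}c_S|\sigma_S-\sigma_{\hat S}|. \tag{1.4}$$

**Eigenvalues and Cheeger constants.** The genus of a compact symmetric set $\mathcal A\subset X\setminus\{0\}$ is the least $m$ for which there is a continuous odd map $\mathcal A\to\mathbb R^m\setminus\{0\}$. The min-max eigenvalues (see Chang 2016) are

$$\mu_k=\inf_{\operatorname{genus}\mathcal A\ge k}\ \max_{\mathcal A}R,\qquad 1\le k<N.$$

The unit sphere of a $k$-dimensional subspace has genus $k$. A set of genus at least $k$ meets every subspace of $X$ of codimension less than $k$.

Finally, $h_k$ is the minimum of $\max_iR(\mathbb 1_{F_i})$ over $k$ disjoint nonempty proper subsets $F_i$ of $\Omega$, with $h_k=\infty$ for $k>N$.

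## 2 A hierarchy adapted to the total variation

We begin with an estimate for labels that move only part of the way towards prescribed targets. It will be used twice.

**Lemma 2.1** (Damped labels). *To each node $Q$ of a finite rooted tree attach $m_Q\in\mathbb R$, $\eta_Q\in[0,1]$, numbers $a_Q,c_Q,g_Q\ge0$ and a convex function $f_Q$ on $\mathbb R$. Suppose that $\eta=1$ at the root and that, for all $Q,s,s'$,*

$$\begin{gathered}(1-\eta_Q)a_Q\le\tfrac12\eta_Qc_Q,\qquad c_Q|s-s'|\le f_Q(s)+f_Q(s'),\\ \sum_{\hat P=Q}f_P(s)\le f_Q(s)+a_Q|s-m_Q|+g_Q.\end{gathered}$$

*Define $s_Q=\eta_Qm_Q+(1-\eta_Q)s_{\hat Q}$. Then*

$$\sum_{Q\ne\rm root}\eta_Qc_Q|m_Q-s_{\hat Q}|\le2\sum_Qg_Q+4\sum_Q\eta_Qf_Q(m_Q).$$

*Proof.* Put $b_Q=f_Q(m_Q)$ and $e_Q=f_Q(s_{\hat Q})$, with $e=0$ at the root. Then $c_Q|m_Q-s_{\hat Q}|\le b_Q+e_Q$. The last hypothesis at $s=s_Q$, together with convexity, gives

$$\sum_{\hat P=Q}e_P\le\eta_Qb_Q+(1-\eta_Q)e_Q+\tfrac12\eta_Q(b_Q+e_Q)+g_Q.$$

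Summing over $Q$ yields $\sum\eta_Qe_Q\le2\sum g_Q+3\sum\eta_Qb_Q$. Add $\sum\eta_Qb_Q$ to conclude. □

We choose the hierarchy by minimizing an energy. Given $\mathcal T$ and numbers $\kappa_S\in[N^{-2},|S|^{-2}]$, set

$$\omega_{xy}(z,z')=\max\{\kappa_S:\ S\in\mathcal T,\ x,z,z'\in S,\ y\notin S\},$$

with $\max\emptyset=0$, and

$$\Phi(\mathcal T,\kappa)=\sum_{x,y}w_{xy}\Big[\ln|x\vee y|+\log_2\frac1{\kappa_{x\vee y}}+\sum_{z,z'}\omega_{xy}(z,z')\Big].$$

The first term is a cost of the type studied by Dasgupta (2016).

For fixed $x$, enumerate $\Omega$ so that the members of $\mathcal T$ containing $x$ are initial segments. This shows that $\sum_{z,z'}\omega_{xy}\le\sum_{s\le N}(2s-1)/s^2$. Each bracket is therefore nonnegative and $O(\log N)$. We fix a minimizer $(\mathcal T,\kappa)$, which exists by compactness, and define

$$\Gamma_1(u)=\sum_{x,y}\frac{w_{xy}}{|x\vee y|}\sum_{z\in x\vee y}|u_x-u_z|,\qquad \Gamma_2(u)=\sum_{x,y}w_{xy}\sum_{z,z'}\omega_{xy}(z,z')|u_x-u_z|.$$

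**Lemma 2.2** (Splitting). *For all $u$ we have $\Gamma_1(u)+\Gamma_2(u)\lesssim\log N\,J(u)$.*

*Proof.* All three functionals satisfy the co-area formula, so we may take $u=\mathbb 1_F$ with $\emptyset\ne F\ne\Omega$. Consider the hierarchy consisting of $\Omega$ and the nonempty traces $S\cap F$ and $S\setminus F$, for $S\in\mathcal T$. Give each trace the largest $\kappa_S$ among the sets that produce it. This competitor is admissible.

Let $x,y\in F$ and $S=x\vee y$. The new smallest common set is $S\cap F$. The first term of the bracket drops by $\ln(|S|/|S\cap F|)\ge|S\setminus F|/|S|$, and the second does not increase. The new kernel is at most $\omega_{xy}$ and vanishes for $z\notin F$. Hence the energy of this pair drops by at least its contribution to $(\Gamma_1+\Gamma_2)(\mathbb 1_F)$. The same holds for $x,y\notin F$.

The remaining pairs have total weight $2c_F$. Per unit weight, their new energy and their contribution to $\Gamma_1+\Gamma_2$ are $O(\log N)$. Minimality gives the claim. □

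**Proposition 2.1.** *There is a linear map assigning to each $u$ a labeling $\sigma$ such that*

$$\mathcal E(u):=J_{\mathcal T}(\sigma)+\sum_{S\in\mathcal T}\frac{A_S}{|S|}\sum_{z\in S}|u_z-\sigma_S|\lesssim\log N\,J(u). \tag{2.1}$$

The bound on the first term is a single-tree cut approximation, for which we claim no priority. We also need the linearity and the bound on the second term.

*Proof.* 1. *Marked sets.* Mark $\Omega$ and proceed downwards. If $Q$ is the smallest marked set strictly containing $S$, mark $S$ when $|S|\le|Q|/2$ or $\kappa_S\ge2\kappa_Q$. All singletons are marked.

The *group* of a marked set $Q$ consists of the members of $\mathcal T$ whose smallest marked superset is $Q$, including $Q$ itself. They have size greater than $|Q|/2$, so they form a chain. Let $Q^\circ$ be the smallest of them, let $m_Q=\bar u_{Q^\circ}$, and let $a_Q$ be the sum of $A_S$ over the group. Put $\theta_Q=\kappa_Q|Q|^2$ and $\eta_Q=\min(1,8\theta_Q)$, except that $\eta=1$ on singletons. Note that $\eta_\Omega=1$.

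2. *Optimality in $\kappa$.* If $\eta_Q<1$, doubling $\kappa$ on the group is admissible. It lowers the second part of $\Phi$ by $a_Q$. It raises $\omega_{xy}$ only on $Q\times Q$, by at most $2\kappa_Q$, and only when a member of the group contains $x$ but not $y$. Such pairs have weight at most $a_Q+c_Q$. Thus $a_Q\le2\theta_Q(a_Q+c_Q)$, which gives $a_Q\le\eta_Qc_Q/2$.

3. *Labels.* We may therefore apply Lemma 2.1 to the tree of marked sets, with

$$f_Q(s)=\sum_{x\in Q,\,y\notin Q}w_{xy}|u_x-s|,\qquad g_Q=\sum_{x\vee y\,\in\,\text{group of }Q}w_{xy}|u_x-m_Q|.$$

Set $\sigma=s_Q$ on the group of $Q$. This labeling is linear in $u$, and $J_{\mathcal T}(\sigma)$ is the left side of the conclusion of that lemma.

For every $S$ in the group we have $|u_x-m_Q|\le\frac2{|S|}\sum_{z\in S}|u_x-u_z|$. Hence $\sum g_Q\le2\Gamma_1(u)$. Since $f_Q(m_Q)=0$ on singletons, we also have

$$\sum_Q\eta_Qf_Q(m_Q)\le16\sum_{x,y}w_{xy}\sum_z|u_x-u_z|\sum_{\substack{Q\text{ marked}\\ x,z\in Q,\ y\notin Q}}\kappa_Q|Q|. \tag{2.2}$$

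For the sets in the innermost sum, the rectangles $(|Q|/2,|Q|]\times(\kappa_Q/2,\kappa_Q]$ are disjoint. Indeed, if $P\subsetneq Q$ are marked and $|P|>|Q|/2$, then $\kappa$ at least doubles at each marked step from $Q$ to $P$. With the enumeration used above, these rectangles lie under the step function $z'\mapsto\omega_{xy}(z,z')$. So the innermost sum is at most $4\sum_{z'}\omega_{xy}(z,z')$, and (2.2) is at most $64\Gamma_2(u)$.

4. The second term of (2.1) is at most

$$\Gamma_1(u)+\sum_{x,y}w_{xy}|u_x-\sigma_{x\vee y}|\le\Gamma_1(u)+J_{\mathcal T}(\sigma).$$

Lemma 2.2 finishes the proof. □

## 3 The quotient of two total variations

In this section $H$ is the TV of a second graph on $\Omega$. Identities between functions are understood modulo constants.

### 3.1 Sparse sets and min-max eigenvalues

For a connected set $\mathcal C$ of nodes of $\mathcal T$, let $F(\mathcal C)=\{x:\{x\}\in\mathcal C\}$. Call $\mathcal C$ *$t$-sparse* if

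$$J_{\mathcal T}(\mathbb 1_{\mathcal C})<tH(\mathbb 1_{F(\mathcal C)}).$$

By (1.4), this implies $R(\mathbb 1_{F(\mathcal C)})<t$. Let $\nu(t)$ be the largest number of disjoint $t$-sparse subtrees. It is nondecreasing in $t$.

**Lemma 3.1.** *There is a set $Z$ of at most $\nu(t)$ nodes such that $tH(u)\le J_{\mathcal T}(\sigma)$ whenever $\sigma$ is a labeling of $u$ that is constant on $Z$.*

*Proof.* We use the classical greedy argument for subtrees. Choose a sparse subtree whose top node is deepest, put that node in $Z$, discard all subtrees containing it, and repeat. A remaining subtree that meets the chosen one must contain its top. So the chosen subtrees are disjoint, and $Z$ meets every sparse subtree.

We may assume $\sigma=0$ on $Z$. For $r>0$, no component of $\{\sigma>r\}$ or $\{\sigma<-r\}$ is sparse. Over these components $J_{\mathcal T}$ is additive and $H$ is subadditive. Integrating in $r$ proves the claim. □

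**Theorem 3.1** (Higher-order Cheeger inequality). *For $1\le k<N$,*

$$h_{k+1}\lesssim\log N\,\mu_k,\qquad \mu_k\le2h_{2k-1}.$$

*Proof.* For $t=h_{k+1}$ we have $\nu(t)\le k$. The functions whose labeling from Proposition 2.1 is constant on $Z$ form a subspace of $X$ of codimension less than $k$. On it, $tH\lesssim\log N\,J$. This proves the first bound.

For the second, take $2k-1$ sets attaining $h_{2k-1}$. Color them with two colors so as to maximize the $H$-weight between sets of different colors. Each set then sends at most half of its boundary weight to sets of its own color. Choose $k$ sets $F_i$ of one color. For $u=\sum b_i\mathbb 1_{F_i}$,

$$H(u)\ge\tfrac12\sum_i|b_i|H(\mathbb 1_{F_i}),\qquad J(u)\le\sum_i|b_i|J(\mathbb 1_{F_i}).$$

These indicators therefore span a $k$-dimensional space modulo constants, on which $R\le2h_{2k-1}$. □

### 3.2 Simultaneous diagonalization

We use the following theorem of Räcke (2008). *In a connected multigraph with $N$ vertices and capacities $\gamma_e$, there is a linear map $f$ assigning to each $b\in X$ a flow with divergence $b$, whose congestion $\max_e|f(b)_e|/\gamma_e$ is $O(\log N)$ times the least possible.* The map is linear because it is a convex combination of routings along trees whose edges are mapped to fixed paths.

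Let $\nabla$ be the edge difference operator, so that the divergence is $\nabla^*$. Transposing gives

$$f^*\nabla u=u,\qquad \sum_e\gamma_e|(\nabla f^*g)_e|\lesssim\log N\sum_e\gamma_e|g_e|. \tag{3.1}$$

**Lemma 3.2** (Low-pass filter). *For each $t>0$ there is a linear operator $\Theta_t$ with*

$$J(\Theta_tu)+tH(u-\Theta_tu)\lesssim\log^2N\,\min\{J(u),tH(u)\}. \tag{3.2}$$

*All functions in its range are constant on the cells of one partition of $\Omega$, obtained by deleting at most $2\nu(t)$ edges of $\mathcal T$.*

*Proof.* Form a multigraph from the edges of $J$ and the edges of $H$, with the weights of the latter multiplied by $t$. Let $g$ be zero on the first family and $\nabla u$ on the second, and put $Ku=f^*g$. For any $v$, the weighted $\ell^1$ norm of $g-\nabla v$ is $J(v)+tH(u-v)$, and

$$g-\nabla Ku=(I-\nabla f^*)(g-\nabla v).$$

Taking $v=u$ and $v=0$ and using (3.1), we get

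$$J(Ku)+tH(u-Ku)\lesssim\log N\,\min\{J(u),tH(u)\}.$$

We next reduce the range. Add the root to $Z$ and close this set under least common ancestors. The resulting set $Z'$ has at most $2\nu(t)+1$ nodes. The paths from its non-root nodes to their nearest ancestors in $Z'$ are edge-disjoint. On each path, delete an edge $(S,\hat S)$ with least $c_S$. Every remaining component contains exactly one node of $Z'$.

Given $v$, let $\sigma$ be its labeling from Proposition 2.1. Let $\sigma'$ be constant on each component and equal to $\sigma$ on $Z'$, and let $Cv$ be its restriction to the singletons. Then $J_{\mathcal T}(\sigma')\le J_{\mathcal T}(\sigma)$. Lemma 3.1, applied to $\sigma-\sigma'$, gives

$$J(Cv)+tH(v-Cv)\le3J_{\mathcal T}(\sigma)\lesssim\log N\,J(v).$$

The operator $\Theta_t=CK$ has the required properties. □

Let $R_{\min}$ and $R_{\max}$ be the extreme values of $R$, and put

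$$L=1+\lceil\log_2(R_{\max}/R_{\min})\rceil.$$

Both extremes are attained on indicators. So $L\lesssim\log(NW)$ when all nonzero weights lie in $[1,W]$.

**Theorem 3.2** (Simultaneous diagonalization). *For any two total variations $J,H$ of connected graphs on $\Omega$, there are $M\le8LN$ bivalued functions $\psi_i\in X$, linear functionals $\alpha_i$ and frequencies $\lambda_1\le\dots\le\lambda_M$ satisfying (1.3) with $D\lesssim L\log^3N$. With the convention $\lambda_i=R_{\max}$ for $i>M$,*

$$\lambda_k/D\le\mu_k\le2\lambda_{16Lk},\qquad 1\le k<N.$$

*Proof.* We take dyadic differences of the filters, as in real interpolation (Bergh & Löfström 1976). Put $t_j=2^jR_{\min}$ for $0\le j\le L$. Use Lemma 3.2 for $0<j<L$, and set $\Theta_{t_0}=0$ and $\Theta_{t_L}=I$. These two operators also satisfy (3.2). The differences $\Delta_j=\Theta_{t_j}-\Theta_{t_{j-1}}$ sum to the identity, and

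$$(J+t_jH)(\Delta_ju)\lesssim\log^2N\,\min\{J(u),t_jH(u)\}.$$

The range of $\Delta_j$ consists of functions constant on the cells of a partition with at most $4\nu(t_j)+1$ cells. For $j=L$ this holds because every singleton is $t_L$-sparse.

If there is only one cell, then $\Delta_j=0$. Otherwise contract the cells and apply Proposition 2.1 to the total variation $J+t_jH$ on the contracted graph. By (1.4), there are at most $8\nu(t_j)$ sets $S$ and linear functionals $b_S$ such that $\Delta_ju=\sum_Sb_S(u)\mathbb 1_S$ and

$$\sum_S|b_S(u)|\,(J+t_jH)(\mathbb 1_S)\lesssim\log^3N\,\min\{J(u),t_jH(u)\}. \tag{3.3}$$

To each such set associate

$$\lambda=t_j,\qquad \psi=\frac{t_j\,(\mathbb 1_S-|S|/N)}{(J+t_jH)(\mathbb 1_S)},\qquad \alpha=\frac{(J+t_jH)(\mathbb 1_S)}{t_j}\,b_S.$$

Then $H(\psi)\le1$ and $J(\psi)\le\lambda$. Summing (3.3) over $j$, with and without division by $t_j$, proves (1.3). At most $8L\nu(t)$ frequencies are less than or equal to $t$, so $M\le8LN$.

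On the common kernel of $\alpha_1,\dots,\alpha_{k-1}$, relation (1.3) gives $DJ\ge\lambda_kH$. This proves the lower bound on $\mu_k$. The upper bound is trivial if $16Lk>M$. Otherwise $t=\lambda_{16Lk}$ satisfies $\nu(t)\ge2k$, and Theorem 3.1 gives $\mu_k\le2t$. □

The Cheeger denominator $\|u-\operatorname{med}u\|_1$ is covered as well, since it is within a factor two of the TV of the complete graph with weights $1/N$.

**Remark 3.1.** The graph structure is needed. By Kashin's theorem, there is an orthogonal matrix $U$ for which $\|u\|_1+\|Uu\|_1$ is uniformly equivalent to a Euclidean norm. Each summand is diagonalizable. However, (1.3) for this pair factors the identity of that Euclidean space through $\ell^1$, which forces $D\gtrsim\sqrt N$ by Grothendieck's theorem. Both theorems can be found in (Pisier 1986).

## 4 Orthonormal diagonalization

We now take $H=\|\cdot\|_2$ and construct a multiresolution analysis from Proposition 2.1. Some cells have too large a boundary to carry an independent value. On those cells, the value is interpolated from coarser levels.

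### 4.1 Nested spaces

For non-singletons $S\in\mathcal T$, put $\rho_S=A_S/|S|$ and $\Lambda_S=\sum_{S'\supseteq S}\rho_{S'}$. Put $\Lambda=\infty$ on singletons. Let $P_t(z)$ be the largest $S\ni z$ with $\Lambda_S>t$.

In this section $t_j=\beta^j$, where $\beta\ge6$ is an absolute constant fixed in Lemma 4.4. The sets $P_{t_j}(z)$ are the *cells of level $j$*. They form nested partitions $\mathcal P_j$. Cells of different levels are regarded as different, and the parent of a cell $P$ at the previous level is denoted by $P^-$. For $Q\in\mathcal P_j$ set

$$\eta_Q=\min\Big(1,\frac{2t_{j+1}|Q|}{c_Q}\Big),\qquad a_Q=\sum_{S\subseteq Q,\ \Lambda_S\le t_{j+1}}A_S,$$

with $\eta_\Omega=1$. Call $Q$ *free* if $\eta_Q=1$, and *bound* otherwise.

For each $z$, the values $\rho_S$ with $S\ni z$ and $\Lambda_S\le t_{j+1}$ sum to at most $t_{j+1}$. Hence $a_Q\le t_{j+1}|Q|$, and

$$\sum_{P^-=Q}c_P=c_Q+a_Q,\qquad (1-\eta_Q)a_Q\le\tfrac12\eta_Qc_Q,\qquad \eta_Q(c_Q+a_Q)\le3t_{j+1}|Q|. \tag{4.1}$$

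Since $\Lambda_\Omega>0$, we may restrict to levels $j_0\le j\le j_1$, where $\mathcal P_{j_0}=\{\Omega\}$ and $\mathcal P_{j_1}$ consists of free singletons. Define

$$s_Q(u)=\eta_Q\bar u_Q+(1-\eta_Q)s_{Q^-}(u),$$

$$E_ju=\sum_{P\in\mathcal P_j\text{ free}}\bar u_P\mathbb 1_P,\qquad T_ju=\sum_{P\in\mathcal P_j\text{ bound}}s_{P^-}(u)\mathbb 1_P,\qquad V_j=\{v:\ v=E_jv+T_jv\}.$$

A function $v\in V_j$ equals $s_P(v)$ on each $P\in\mathcal P_j$, so $V_j\subset V_{j+1}$. The first space consists of the constants, and the last is $\mathbb R^\Omega$.

**Lemma 4.1** (Bernstein inequality). *We have $\|T_j\|_1\le3/\beta$, and $J(v)\le3t_{j+1}\|v\|_1$ for $v\in V_j$.*

*Proof.* For any $v$, put $y_j=\sum_{P\in\mathcal P_j}c_P|s_{P^-}(v)|$, with $y_{j_0}=0$. By (4.1) we have $(1-\eta_Q)(c_Q+a_Q)\le c_Q$, and so

$$y_{j+1}=\sum_{Q\in\mathcal P_j}(c_Q+a_Q)|s_Q(v)|\le3t_{j+1}\|v\|_1+y_j.$$

Thus $y_j\le6t_j\|v\|_1$. Bound cells satisfy $|P|<c_P/(2t_{j+1})$, which gives the first claim. For $v\in V_j$,

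$$J(v)\le\sum_{P\in\mathcal P_j}c_P|\bar v_P|\le2t_{j+1}\|v\|_1+y_j,$$

which gives the second. □

Set $G_j=(I-T_j)^{-1}E_j$. Since $E_jT_j=0$, we have $E_jG_j=E_j$. It follows that $G_j$ is a projection onto $V_j$ and that $\dim V_j=\operatorname{rank}E_j$.

**Lemma 4.2** (Jackson inequality). *For all $u$ we have $\sum_jt_j\|u-G_ju\|_1\lesssim\log N\,J(u)$.*

*Proof.* Let $\sigma$ and $\mathcal E=\mathcal E(u)$ be as in Proposition 2.1.

1. *Oscillations.* Put

$$d(t)=\sum_z|u_z-\sigma_{P_t(z)}|,\qquad O_Q=\sum_{z\in Q}|u_z-\bar u_Q|.$$

A non-singleton $S\ni z$ equals $P_t(z)$ on an interval of length $\rho_S$. Hence $\int_0^\infty d(t)\,dt\le\mathcal E$. For $t\le t_j$, the function $\sigma_{P_t(\cdot)}$ is constant on the cells of level $j$, so $\sum_{Q\in\mathcal P_j}O_Q\le2d(t)$. Integrating over $(t_{j-1},t_j)$ and summing gives

$$\sum_jt_j\sum_{Q\in\mathcal P_j}O_Q\lesssim\mathcal E. \tag{4.2}$$

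2. *Hypotheses of Lemma 2.1.* We use the tree of cells, with $m_Q=\bar u_Q$ and $f_Q(s)=c_Q|\sigma_Q-s|$. For $Q\in\mathcal P_j$ set

$$g_Q=\sum_{S\subsetneq Q,\ \Lambda_{\hat S}\le t_{j+1}}c_S|\sigma_S-\sigma_{\hat S}|+\sum_{S\subseteq Q,\ \Lambda_S\le t_{j+1}}A_S|\sigma_S-\bar u_Q|.$$

Consider a child cell $P$ of $Q$ and a pair $x\in P$, $y\notin P$. Follow $\sigma$ from $P$ up to the smaller of $x\vee y$ and $Q$. Weighted by $w_{xy}$, the variations along all these paths add up to at most the first sum in $g_Q$. The pairs with $y\in Q$ have total weight $a_Q$, and the others have total weight $c_Q$. Therefore

$$\sum_{P^-=Q}f_P(s)\le f_Q(s)+a_Q|s-\bar u_Q|+g_Q.$$

The second sum in $g_Q$ is at most $\sum_S\rho_S\sum_{z\in S}|u_z-\sigma_S|+t_{j+1}O_Q$, over the same sets $S$. In either sum, each $S$ occurs for at most one cell $Q$. By (4.2), $\sum_Qg_Q\lesssim\mathcal E$.

3. *The terms $\eta_Pf_P(m_P)$.* For a child cell $P$ of $Q\in\mathcal P_j$, let $P^*$ minimize $|\sigma_S-\bar u_Q|$ over $P\subseteq S\subseteq Q$. Use the same paths as in step 2, but stop at $P^*$ when $y\notin Q$. Since $\eta_P\le1$ and $\eta_Pc_P\le2t_{j+2}|P|$,

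$$\sum_{P^-=Q}\eta_Pc_P|\sigma_P-\bar u_P|\le g_Q+2t_{j+2}\Big(O_Q+\sum_{P^-=Q}|P|\,|\sigma_{P^*}-\bar u_Q|\Big).$$

For $t_j\le t\le t_{j+1}$ and $z\in P$ we have $P\subseteq P_t(z)\subseteq Q$. So the last sum, added over $Q\in\mathcal P_j$, is at most $d(t)+\sum_{Q\in\mathcal P_j}O_Q$. Averaging in $t$ and summing over $j$ gives $\sum_P\eta_Pf_P(m_P)\lesssim\mathcal E$.

4. Lemma 2.1 now yields

$$\sum_jt_j\sum_{P\in\mathcal P_j\text{ bound}}|P|\,|\bar u_P-s_{P^-}(u)|\lesssim\mathcal E.$$

Together with (4.2), this gives $\sum_jt_j\|u-E_ju-T_ju\|_1\lesssim\mathcal E$. Finally, $u-G_ju=(I-T_j)^{-1}(u-E_ju-T_ju)$ and $\|(I-T_j)^{-1}\|_1\le2$. □

### 4.2 Orthonormal bases

Call a subspace *localized* if it has an orthonormal basis with

$$\sum_\psi\|\psi\|_1|\psi(x)|\lesssim1\qquad\text{for all }x\in\Omega. \tag{4.3}$$

**Lemma 4.3.** *For any family of disjoint nonempty sets, the zero-mean linear combinations of their indicators form a localized space.*

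The proof is given in Appendix A.

**Lemma 4.4.** *If $\beta$ is a sufficiently large absolute constant, then $W_j=V_j\cap V_{j-1}^\perp$ is localized.*

*Proof.* In this proof $O(1/\beta)$ refers to the norm $\|\cdot\|_1$, with constants independent of $\beta$.

The matrices $G_j$ and $Y=G_j-E_j$ have nonnegative entries, and $G_j$ preserves constants. Thus $\|G_j^*\|_1\le1$ and $\|Y^*\|_1\le1$. We also have $Y=O(1/\beta)$, $E_jY=0$ and $YE_j=Y$. The orthogonal projection onto $V_j$ is therefore

$$\Pi_j=G_j(I+Y^*Y)^{-1}G_j^*=G_j^*+O(1/\beta). \tag{4.4}$$

Let $U$ consist of the functions in the range of $E_j$ that are orthogonal to the range of $E_{j-1}$. It is a sum of spaces with disjoint supports, of two kinds:

- the zero-mean combinations of the free children of a free cell of level $j-1$;
- the multiples of $\mathbb 1_P$, for a free child $P$ of a bound cell of level $j-1$.

By Lemma 4.3, $U$ is localized. Its orthogonal projection satisfies $\|\Pi_U\|_1\le2$. Every free cell $Q$ of level $j-1$ has a free child, since the boundaries of its children sum to at most $3t_j|Q|<2t_{j+1}|Q|$. Hence $\dim U=\dim W_j$.

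We have $G_j^*\Pi_U=\Pi_U$ and $\Pi_UG_{j-1}^*=0$. With $\Pi=\Pi_j-\Pi_{j-1}$, relation (4.4) gives

$$\Xi:=\Pi_U-\Pi_U\Pi\Pi_U=O(1/\beta).$$

Fix $\beta$ so that $\|\Xi\|_1\le1/2$, and use Löwdin's symmetric orthogonalization

$$\Psi=\Pi\,\Pi_U(I-\Xi)^{-1/2}.$$

Then $\Psi^*\Psi=\Pi_U$, so $\Psi$ maps $U$ isometrically onto $W_j$. Its three factors are symmetric and uniformly bounded on $\ell^1$, hence also on $\ell^\infty$. Applying $\Psi$ to a basis multiplies the constant in (4.3) by at most $\|\Psi\|_1\|\Psi\|_\infty$. □

**Theorem 4.1** (Orthonormal diagonalization). *For every connected weighted graph there is an orthonormal basis $\psi_1,\dots,\psi_{N-1}$ of $X$ such that*

$$J(u)\le\sum_iJ(\psi_i)\,|\langle u,\psi_i\rangle|\le D\,J(u)\quad\text{for all }u,\qquad D\lesssim\log N. \tag{4.5}$$

*Proof.* Take the union of the bases of the spaces $W_j$. The first inequality is the triangle inequality. Since $W_j\perp V_{j-1}$, Lemmas 4.1 and 4.4 bound the contribution of $W_j$ by

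$$3t_{j+1}\sum_{\psi}\|\psi\|_1|\langle u-G_{j-1}u,\psi\rangle|\lesssim t_{j-1}\|u-G_{j-1}u\|_1.$$

Sum over $j$ and apply Lemma 4.2. □

**Corollary 4.1.** *Order the numbers $\lambda_i=J(\psi_i)$ increasingly. The min-max eigenvalues of $J/\|\cdot\|_2$ satisfy*

$$D^{-1}\Big(\sum_{i\le k}\lambda_i^2\Big)^{1/2}\le\mu_k\le\Big(\sum_{i\le k}\lambda_i^2\Big)^{1/2},\qquad1\le k<N.$$

*Proof.* The upper bound is the Cauchy–Schwarz inequality on the span of $\psi_1,\dots,\psi_k$.

For the lower bound, put $b_i=\langle u,\psi_i\rangle$ and let $\tau$ be the $k$-th largest of the numbers $|b_i|/\lambda_i$. The vector with entries $\operatorname{sign}(b_i)(|b_i|-\tau\lambda_i)_+$ is continuous and odd in $u$, and it has at most $k-1$ nonzero entries. Composing with a Vandermonde matrix with $k-1$ rows shows that it vanishes somewhere on every set of genus at least $k$.

At such a point $|b_i|\le\tau\lambda_i$, with equality for at least $k$ indices. So $\Sigma=\sum\lambda_i|b_i|$ satisfies $\tau\Sigma\ge\|u\|_2^2$ and $\Sigma\ge\tau\sum_{i\le k}\lambda_i^2$. Multiply these inequalities and use (4.5). □

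### 4.3 Optimality

**Proposition 4.1.** *On the path with $N$ vertices and unit weights, every orthonormal basis of $X$ has distortion $D\gtrsim\log N$ in (4.5).*

*Proof.* The functions $\chi_l(x)=\sqrt{2/N}\cos(\pi l(x-\frac12)/N)$, for $1\le l<N$, form an orthonormal basis of $X$. Put $\xi_l=2\sin(\pi l/2N)$, which is comparable to $l/N$. The differences of $\chi_l$ are bounded by $\sqrt{2/N}\,\xi_l$, and its partial sums by $\sqrt{2/N}/\xi_l$.

For $\psi\in X$, set $\mathcal I(\psi)=\sum_{m<N}|\langle\psi,\mathbb 1_{[1,m]}\rangle|$. Summation by parts in both directions gives

$$|\langle\psi,\chi_l\rangle|\le\sqrt{2/N}\,\min\{J(\psi)/\xi_l,\ \mathcal I(\psi)\,\xi_l\}.$$

Since $\sum_{l\ge1}l^{-1}\min(a/l,bl)^2\lesssim ab$, we get $\sum_l\langle\psi,\chi_l\rangle^2/l\lesssim J(\psi)\mathcal I(\psi)/N$. Sum this over the given basis and apply (4.5) to each $\mathbb 1_{[1,m]}$. This yields

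$$\sum_{l<N}\frac1l\lesssim\frac1N\sum_iJ(\psi_i)\,\mathcal I(\psi_i)\le D.\qquad\square$$

## 5 Conclusion

The Rayleigh quotient of two graph total variations admits common linear coordinates, built from bivalued functions, whose frequencies estimate its min-max eigenvalues. For the Euclidean denominator, the coordinates can be taken orthonormal, and the best possible worst-case distortion is $\Theta(\log N)$.

These are existence results, since the hierarchy is defined by exact minimization. The functions $\psi_i$ need not solve (1.2) exactly. For two general total variations, we do not know the optimal power of the logarithm, or whether the system of Theorem 3.2 can be replaced by a basis.

## A Proof of Lemma 4.3

The construction is a finite shift, in the spirit of Pełczyński's decomposition method. Write $e_S=\mathbb 1_S/\sqrt{|S|}$. Let $B_0$ be a largest set of the family, of size $m$. Merge the other sets successively into blocks $B_1,\dots,B_r$, closing $B_i$ as soon as $|B_i|\ge2^im$. The last block may be incomplete, and always $|B_i|\le2^{i+1}m$.

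Put $B_{\ge i}=B_i\cup\dots\cup B_r$ and, for $1\le i\le r$,

$$\frac1{s_i}=\frac1{|B_{i-1}|}+\frac1{|B_{\ge i}|},\qquad g_i=\sqrt{s_i}\Big(\frac{\mathbb 1_{B_{i-1}}}{|B_{i-1}|}-\frac{\mathbb 1_{B_{\ge i}}}{|B_{\ge i}|}\Big).$$

The $g_i$ are orthonormal, have zero mean, and are constant on blocks. The block sizes give

$$s_i\le|B_i|\le5s_i,\qquad s_i/|B_{\ge i}|\le2^{i-r+1}.$$

For each set $P\subset B_i$ of the family, with $i\ge1$, define

$$\psi_P=e_P+\sqrt{|P|/|B_i|}\,(g_i-e_{B_i}).$$

This is the image of $e_P$ under the isometry that sends each $e_{B_i}$ to $g_i$ and fixes the zero-mean functions on each block. The $\psi_P$ are thus orthonormal and of zero mean. They form a basis by counting dimensions.

Since $\|g_i\|_1=2\sqrt{s_i}$, we have $\|\psi_P\|_1\le4\sqrt{|P|}$. Pointwise,

$$\sum_{P\subset B_i}\sqrt{|P|}\,|\psi_P|\le2\,\mathbb 1_{B_i}+\sqrt{|B_i|}\,|g_i|\le2\,\mathbb 1_{B_i}+\sqrt5\,\big(\mathbb 1_{B_{i-1}}+2^{i-r+1}\big).$$

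Summing over $i$ proves (4.3). □
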